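# The Worst-Case Backlog of Universal Scheduling Fields in Controlled Random Walks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A scheduling field turns queue lengths into the weights of a MaxWeight decision. We ask how small the mean total backlog can be when one field must serve all networks with $m$ queues at load $1-\epsilon$. Our networks have Bernoulli arrivals, boundedly many transmissions per queue and slot, and paths to the exit whose links succeed with probability at least $1/8$. For $\epsilon$ below a small constant over $\log m$, the answer is of order $m\log m/\epsilon$ for single-hop networks, $m^2/\epsilon$ if each transmission has one intended receiver, and $m^3/\epsilon$ if receivers may be random. The lower bounds cover every non-idling field, without regularity assumptions. MaxWeight is therefore order optimal in the third class. In the second it loses a factor of order $m$, and we construct a non-separable field that attains the optimum.

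**1. Introduction.** The MaxWeight policy of Tassiulas and Ephremides [12] stabilizes a queueing network with weights that depend on neither topology nor traffic. Its backlog, however, can be large. Bui, Srikant and Stolyar [2] pointed out the quadratic growth of the backlog in the length of a route, and Stolyar [11] found the load above which the queues of a long tandem become unbounded.

One remedy is to change the weights. Meyn [8] takes them from the gradient of a perturbed value function. Wunder, Zhou and Kasparick [13] design the map from queue states to weights directly and call it a *scheduling field*; see also [4]. They aim at lower cost without tuning to the network, and they report simulated gains over MaxWeight for a field built from the holding costs alone. This raises the question of how much any field can gain if it is chosen before the network is known.

We answer this question for the total backlog. For the networks of Section 2 with a fixed reliability parameter $R\ge8$, and for $\epsilon$ below a small constant over $\log m$, the result is as follows.

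| Networks | Best worst-case backlog | Attained by |
|---|---|---|
| single-hop | $\Theta(m\log m/\epsilon)$ | power weights |
| one intended receiver | $\Theta(m^2/\epsilon)$ | the field of Section 5 |
| random receivers | $\Theta(m^3/\epsilon)$ | MaxWeight |

On each of the networks behind these lower bounds, a static policy has backlog at most $m/\epsilon$. The loss arises because the queue state is the only memory a field has. Different networks require different weights, and there are too few small states to encode them all.

Counting arguments are familiar from lower bounds on routing tables [5]. In queueing, the minimax bounds of Liu, Tan and Xu [7] and the peak bounds of Liang, Tang and Xu [6] apply to all policies, and [7] also separates MaxWeight from the optimum over finite horizons. The tandem bounds of [2, 11] concern one policy. We know of no earlier bound that separates all scheduling fields from network-aware control. The stability theorem of [13] is not used below.

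*Notation.* We write $|x|$ for the $l_1$ norm, $x^\pm$ for the positive and negative parts, and $e_i$ for the unit vectors. Index $0$ denotes the exit, with $e_0=0$ and weight zero. The letters $c,C$ denote positive absolute constants that may change between occurrences. The one-step drift of $V$ is $\mathcal DV(x)=\mathbb E\{V(Q(t+1))-V(x)\mid Q(t)=x\}$.

**2. System Model.** There are $m\ge2$ queues. They follow the controlled random walk of [13],
$$Q(t+1)=[Q(t)+\mathbf B(t+1)U(t)]^++A(t+1),\qquad Q(0)=0. \tag{2.1}$$
The arrivals $A_i(t)$ are Bernoulli with mean $\alpha_i$. Each of the finitely many columns of $\mathbf B(t)$ is an *activity*. An activity has an origin $i$, and its column is $e_J-e_i$ for a random $J\in\{0,\dots,m\}$. It *fails* if $J=i$. Arrivals and columns are mutually independent and i.i.d. in time, and $\mathbf B=\mathbb E\mathbf B(t)$. An activity with $J\in\{i,j\}$ is a *link* $i\to j$.

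A *schedule* is a binary vector $u$ with $\mathbf Cu\le\mathbf 1$, where $\mathbf C$ is a binary constituency matrix. We identify $u$ with its set of activities. For parameters $R\ge1$ and $0<\epsilon<1$ we assume:

- **(N1)** In each schedule, a queue is the origin of at most one activity and a possible receiver of at most two others.
- **(N2)** Each queue has a path to the exit along links with success probability at least $1/R$.
- **(N3)** $\alpha\le(1-\epsilon)r$ for some $r$ in the convex hull of the vectors $-\mathbf Bu$.

Let $\mathcal N_3$ be the class of all such networks, arrival rates included. Let $\mathcal N_2\subset\mathcal N_3$ consist of those in which every activity is a link, and $\mathcal N_1\subset\mathcal N_2$ of those in which every link leads to the exit.

A *field* is any map $\mu:\mathbb N_0^m\to\mathbb R_+^m$ that is non-idling, meaning $\mu(x)\ne0$ for $x\ne0$. In state $x$, the $\mu$-MaxWeight policy selects a schedule of maximal weight $\langle\mu(x),-\mathbf Bu\rangle$. Ties are resolved by a function of the state, which may depend on the network. Whenever we analyze a specific field, activities of weight zero stay idle.

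**2.1. Example.** Place the queues in tandem in an unknown order, with perfect links and no interference. Let packets arrive at the first queue at rate $1-\epsilon$, where $\epsilon\le1/(2m)$. Take a field that vanishes at empty queues and idles links of weight zero.

In steady state each link is active with probability $1-\epsilon$. Hence, with probability at least $1/2$, the weights decrease strictly along the tandem. A given state has this property for at most one of the $m!$ orders. There are only $\binom{N+m}{m}$ states with $|x|\le N$, which is less than $m!$ if $N+m\le m^2/e^2$. For some order the mean backlog is therefore at least $(m^2/e^2-m)/2$, although always forwarding keeps at most $m$ packets.

The proofs below force the state to store numerical weights as well as an order.

**3. Preliminaries.**

**3.1. Cost Criterion.** We study
$$\bar Q=\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E|Q(t)|,\qquad \mathcal L_k=\inf_\mu\ \sup_{\mathcal N_k}\ \bar Q .$$
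The infimum is over fields and tie rules, which may depend on $m$, $R$ and $\epsilon$.

For $\nu\ge0$ put $\sigma(\nu)=\max_u\langle\nu,-\mathbf Bu\rangle$. Then
$$\langle\nu,\alpha\rangle\le(1-\epsilon)\sigma(\nu),\qquad \frac{\|\nu\|_\infty}{mR}\le\sigma(\nu)\le|\nu|. \tag{3.1}$$
The first and last inequalities follow from (N3) and (N1). For the middle one, apply (N2) to a queue of largest weight: some link on its path lowers the weight by at least $\|\nu\|_\infty/m$. In $\mathcal N_1$ the same argument gives $\sigma(\nu)\ge\|\nu\|_\infty/R$.

**3.2. Drift Relations.** We need two standard facts.

LEMMA 3.1.
1. *If $V,f\ge0$ and $\mathcal DV\le b-f$, then the upper time average of $\mathbb Ef(Q(t))$ is at most $b$.*
2. *If $\bar Q<\infty$, there is a stationary law $\pi$ with $\mathbb E_\pi|Q|\le\bar Q$. Moreover, $\mathbb E_\pi\mathcal DV=0$ for each $V\ge0$ whose one-step increments from $x$ are $O(1+|x|)$.*

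*Proof.* Part 1 follows by telescoping. In part 2 the time-averaged laws are tight, any limit point is stationary, and Fatou's lemma bounds its mean. The identity holds for $\min(V,n)$ and passes to $V$ by dominated convergence. □

**4. Limits of $\mu$-MaxWeight Network Control.**

**4.1. Backlog Bounds.** The first theorem applies to all fields.

THEOREM 4.1. *There is an absolute constant $\epsilon_0>0$ with the following property. Let $m\ge2$, $R\ge8$ and $\epsilon\le\epsilon_0$. For every field and every tie rule:*
1. *if $\ln R\le2^m$, some network in $\mathcal N_1$ has $\bar Q\ge c\,m\,(\ln mR)^{1-C\epsilon}/\epsilon$;*
2. *some network in $\mathcal N_2$ has $\bar Q\ge c\,m^{2-C\epsilon}/\epsilon$;*
3. *some network in $\mathcal N_3$ has $\bar Q\ge c\,m^3/\epsilon$.*

*On each of these networks, running one fixed schedule at the nonempty queues gives $\bar Q\le m/\epsilon$. On the third it gives $\bar Q\le1/\epsilon$.*

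*Proof.* See Appendix A. □

The matching fields need no knowledge of $\epsilon$.

THEOREM 4.2. *Let $m\ge2$, $R\ge1$ and $0<\epsilon<1$.*
1. *On $\mathcal N_1$, the field $\mu_i=x_i^k$ with $k=\lceil\ln mR\rceil$ has $\bar Q\le4emk/\epsilon$.*
2. *On $\mathcal N_2$, the field (5.3) has $\bar Q\le Cm(m+\ln R)/\epsilon$.*
3. *On $\mathcal N_3$, MaxWeight, that is $\mu(x)=x$, has $\bar Q\le5Rm^3/\epsilon$.*

*Proof.* See Appendix B. Parts 1 and 3 are routine drift estimates for known policies (cf. [10, 12]); the new statement is part 2. □

COROLLARY 4.3. *If $8\le R\le\exp(2^m)$ and $\epsilon\le\epsilon_0/\ln(m+\ln R)$, then, with absolute constants,*
$$\mathcal L_1=\Theta\Big(\frac{m\ln mR}{\epsilon}\Big),\qquad \mathcal L_2=\Theta\Big(\frac{m(m+\ln R)}{\epsilon}\Big).$$
*For fixed $R\ge8$ and all $\epsilon\le\epsilon_0$, we have $\mathcal L_3=\Theta(m^3/\epsilon)$.*

*Proof.* In the first range the exponents $C\epsilon$ cost only a constant factor. Combine the two theorems, using $\mathcal N_1\subset\mathcal N_2$. □

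REMARK 1. *Theorem 4.1 covers every field that is determined by a cost function alone, including the one simulated in [13]. It does not cover weights computed from the network's own value function, or policies with extra memory such as the shadow queues of [2]. The hard networks depend on $\epsilon$. The first two have exponentially many activities, and the third has $O(m)$.*

REMARK 2. *If $\mu_i(x)=0$ whenever $x_i=0$ and activities of weight zero stay idle, then no empty queue is served. The positive part in (2.1) is then inactive, so the results also hold for Meyn's queueing law [8]. All fields in Theorem 4.2 are of this kind.*

**5. Policy Design.** We now construct the field for $\mathcal N_2$. It has to prevent many short queues from outweighing a long one. It also has to stop packets from bouncing between queues of nearly equal weight.

We address the first problem with exponential prices, as Awerbuch and Leighton [1] do, and the second with thresholds. A threshold on each link, as in [2], does not define a field, so we place the thresholds between consecutive prices in sorted order. This groups queues of equal weight, in the spirit of the rank orderings of [9]. The difficulty is that the thresholds accumulate along the order. We therefore couple the prices so that narrow thresholds suffice where many prices are comparable.

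Put $\ell=\lceil20(m+\ln R)\rceil$, $K=e^\ell$ and $\kappa=2160$; these constants are not optimized. Define
$$\Phi(v)=\sum_{i=1}^m(v_i\ln v_i-v_i)+\sum_{1\le i<j\le m}\sqrt{v_i^2+v_j^2}.$$
For $x\in\mathbb R_+^m\setminus\{0\}$, let the *prices* $v>0$ and the *scale* $s>0$ solve
$$\frac{x_i}{s}=\ln v_i+\sum_{j\ne i}\frac{v_i}{\sqrt{v_i^2+v_j^2}}\quad(1\le i\le m),\qquad\Phi(v)=K. \tag{5.1}$$
Here $j$ ranges over the queues. Appendix B shows that the solution exists, is unique and is continuous in $x$. Define the thresholds $\tau_i$ by
$$n_i=\#\{j\ge1:\ v_i/2\le v_j\le2v_i\},\qquad\gamma=\min\{\kappa/s,\ 1/8\},\qquad\tau_i=\gamma v_i/n_i. \tag{5.2}$$
Give the exit the price $v_0=1$. List the queues with $v_i>1$ as $i_1,i_2,\dots$ by nondecreasing price, and put $i_0=0$. The field is
$$\mu_{i_k}(x)=\sum_{r=1}^k\big(v_{i_r}-v_{i_{r-1}}-\tau_{i_r}\big)^+, \tag{5.3}$$
with $\mu_i(x)=0$ for the remaining queues and $\mu(0)=0$.

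As $|x|\to\infty$, this field approaches $(v-\mathbf 1)^+$ uniformly, by (B.1) and (B.2) below. The limit is continuous, nonzero and homogeneous of degree zero, and its $i$th entry vanishes when $x_i=0$. Hence (5.3) satisfies both conditions of [13, Theorem 4.1].

**5.1. Comparison with Separable Fields.** MaxWeight does not attain the order in $m$ achieved by (5.3).

PROPOSITION 5.1. *For $m\ge200$, $R\ge1$ and $\epsilon\le10^{-3}$, some network in $\mathcal N_2$ has $\bar Q\ge cm^3/\epsilon$ under MaxWeight.*

In terms of $R$ the gain is exponential, even against every monotone rescaling of the queue lengths.

PROPOSITION 5.2. *For each $R\ge8$, the class $\mathcal N_2$ with $m=3$ and $\epsilon=1/2$ contains a network on which every field $\mu_i=f(x_i)$, with $f$ nondecreasing and $f(0)=0<f(1)$, has $\bar Q\ge R/8$. On the same network, (5.3) has $\bar Q\le C\ln R$.*

Both propositions are proved in Appendix C.

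**6. Conclusion.** In heavy traffic and for fixed $R$, we have determined the order of the best worst-case backlog of a scheduling field in three network classes. With random receivers, no field improves on MaxWeight by more than a constant factor. With one intended receiver, a non-separable field gains a factor of order $m$, and no field gains more. Two gaps remain: the exponents $C\epsilon$ in Theorem 4.1 at constant load, and the dependence of $\mathcal L_3$ on $R$.

**Appendix A. Proof of Theorem 4.1.**

Put $\delta=2\epsilon$ and assume $\epsilon_0\le10^{-3}$. We first reduce the theorem to a counting estimate and then construct three random networks.

Call a network *rigid* if every activity fails with probability at least $1/4$, and there are a schedule $u^*$ and a vector $w>0$ such that $\alpha=-(1-\epsilon)\mathbf Bu^*$, $\omega:=\langle w,-\mathbf Bu^*\rangle>0$, and
$$\langle w,-\mathbf Bu\rangle\le\begin{cases}\omega,&u\subseteq u^*,\\(1-\delta)\omega,&u\not\subseteq u^*.\end{cases}$$
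Let $\mathcal G$ be the set of nonzero $\nu\ge0$ for which some $u\subseteq u^*$ attains $\sigma(\nu)$.

LEMMA A.1. *Let $\Gamma\ge100$. Suppose that a random rigid network satisfies $\epsilon\Pr\{\nu\in\mathcal G\}\le\Gamma^{-m}$ for each fixed $\nu$. Then for every field some realization has $\bar Q\ge m\Gamma/400$ under every tie rule.*

*Proof.* Call a state $x$ *good* if $x\ne0$ and $\mu(x)\in\mathcal G$. Let $N=\lfloor m\Gamma/100\rfloor$. There are $\binom{N+m}m\le(2e\Gamma/100)^m$ states with $|x|\le N$. By averaging, there is a realization in which at most $(2e/100)^m/\epsilon$ of them are good. Fix it. We may assume $\bar Q<\infty$ and take $\pi$ from Lemma 3.1.

Let $W(x)=\langle w,x\rangle$. The positive part in (2.1) can only increase $W$. Hence $\mathcal DW\ge-\epsilon\omega$ everywhere, and $\mathcal DW\ge\epsilon\omega$ at every state that is not good, including $0$. Since $\mathbb E_\pi\mathcal DW=0$, the good states have mass at least $1/2$.

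Next fix a state $z$ and consider $V=(W-W(z))^+$. Its drift is at least $-\epsilon\omega$ where $W>W(z)$, and nonnegative elsewhere. At $z$, all scheduled activities fail with probability at least $4^{-m}$, so
$$\mathcal DV(z)\ge4^{-m}\langle w,\alpha\rangle=4^{-m}(1-\epsilon)\omega.$$
Now $\mathbb E_\pi\mathcal DV=0$ gives $\pi(z)\le2\cdot4^m\epsilon$.

The good states with $|x|\le N$ therefore have mass at most $2(8e/100)^m\le1/4$. Thus $\pi\{|Q|\ge N+1\}\ge1/4$. □

LEMMA A.2. *Let $0<\rho\le1$. A uniform point in a cube of side $a$ in $\mathbb R^n$ lies within $l_1$ distance $\rho an$ of a given line with probability at most $(4/\rho)(4e\rho)^n$.*

*Proof.* The part of the line within that distance of the cube has $l_1$ length at most $3an$. So at most $4/\rho$ balls of radius $2\rho an$ cover the points in question. Each ball has volume $(4\rho an)^n/n!\le(4e\rho a)^n$. □

We describe networks by *modes*, which are disjoint sets of activities. Two activities conflict if they belong to different modes or share their origin. Each conflict is a row of $\mathbf C$.

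For $g\in(0,\infty)^m$ and $\xi\in\{\pm1\}^m$, define the probabilities
$$r_j(\xi)=\frac{1-\delta}2+\frac18\Big(\xi_j-\frac{\langle g,\xi\rangle}{|g|}\Big)\in(0,3/4].$$
For nonzero $a\in\mathbb R_+^m$ and $b=|a|/|g|$, we have $\langle a,r(\xi)\rangle=\frac{1-\delta}2|a|+\frac18\langle\xi,a-bg\rangle$. Consequently $\langle g,r(\xi)\rangle=(1-\delta)|g|/2$, and
$$\max_\xi\langle a,r(\xi)\rangle\le|a|/2\quad\Longrightarrow\quad|a/b-g|\le4\delta|g|. \tag{A.1}$$

*Part 1.* Let $\Lambda=\ln(mR/4)$, so that $1\le\frac12\ln mR\le\Lambda\le3^m$. Draw the numbers $\ln w_j$ independently and uniformly from $[0,\Lambda]$, and take $g=\mathbf 1$. The modes are:

- $u^*$, which serves each queue $j$ with success probability $1/(2w_j)$;
- for each $\xi$, a mode serving each queue $j$ with success probability $r_j(\xi)/w_j$;
- for each $j$, a single link $j\to0$ with success probability $1/R$.

Set $\alpha=-(1-\epsilon)\mathbf Bu^*$. Since $\omega=m/2$ and $w_j/R\le m/4$, this is a rigid member of $\mathcal N_1$.

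If $\nu\in\mathcal G$, then (A.1) gives some $b>0$ with $\sum_j|\nu_j/(bw_j)-1|\le4\delta m$. Let $J$ be the set of indices whose term is at most $1/2$. It has $n\ge(1-8\delta)m\ge m/2$ elements, and
$$\sum_{j\in J}|\ln\nu_j-\ln b-\ln w_j|\le8\delta m\le16\delta n.$$
As $b$ varies, $(\ln\nu_j-\ln b)_{j\in J}$ traces a line. Lemma A.2 with $\rho=16\delta/\Lambda$ and a union bound over $J$ yield
$$\epsilon\Pr\{\nu\in\mathcal G\}\le2^m\frac\Lambda8\Big(\frac{128e\epsilon}\Lambda\Big)^{(1-16\epsilon)m}\le\Big(\frac{C\epsilon}{\Lambda^{1-16\epsilon}}\Big)^m. \tag{A.2}$$
The last step uses that $\epsilon^{-16\epsilon}$ is bounded.

*Common setting of parts 2 and 3.* Assign the queues to positions $1,\dots,m$ by a uniform random permutation, and index coordinates by position. Independently draw $g$ uniformly from $[1,2]^m$, and put $w_j=g_1+\dots+g_j$. For a fixed nonzero weight vector $\nu$, write $d_j=\nu_j-\nu_{j-1}$. The vector $d$ depends on the permutation but not on $g$. It satisfies $d_1\ge0$ and $d^+\ne0$.

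*Part 2.* Mode $u^*$ consists of all forward links $j\to j-1$, with success probability $1/2$. For each $\xi$ there is a further mode. It contains forward links with success probabilities $r_j(\xi)$, and backward links $j-1\to j$, $2\le j\le m$, with success probability $1/2$. Packets arrive at position $m$ at rate $(1-\epsilon)/2$. Backward links have negative weight under $w$, so this is a rigid member of $\mathcal N_2$ with $\omega=|g|/2$.

Let $\nu\in\mathcal G$, scaled so that $|d^+|=|g|\le2m$. By (A.1),
$$|d^+-g|\le8\delta m. \tag{A.3}$$
Hence $J=\{j:d_j<0\}$ has at most $8\delta m$ elements, and $\sum_{j\in J}d_{j-1}^+\le24\delta m$.

In mode $\xi=\mathbf 1$, use the backward link into each $j\in J$, together with every forward link of positive weight whose origin remains free. This schedule has weight at most $\sigma(\nu)=|d^+|/2$, so
$$\tfrac{1-\delta}2|d^+|-\tfrac12\sum_{j\in J}d^+_{j-1}+\tfrac12|d^-|\le\tfrac12|d^+|.$$
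It follows that $|d^-|\le26\delta m$.

Let $q_j$ be the increments of the running maximum $\max_{0\le i\le j}\nu_i$. Then $0\le q\le d^+$ and $|q|\ge\nu_m=|d^+|-|d^-|$. Together with (A.3), this gives $|q-g|\le34\delta m$. Thus all but at most $34\delta m$ positions are strict records of $\nu$.

At most $2^mm^{34\delta m}$ permutations have this property. Indeed, once the exceptional positions and their queues are chosen, the remaining queues must appear by strictly increasing weight. For each permutation, (A.3) puts $g$ within distance $8\delta m$ of the line spanned by $d^+$. Lemma A.2 now gives
$$\epsilon\Pr\{\nu\in\mathcal G\}\le\epsilon\,\frac{2^mm^{34\delta m}}{m!}\,\frac{(32e\delta)^m}{2\delta}\le\Big(\frac{C\epsilon}{m^{1-68\epsilon}}\Big)^m. \tag{A.4}$$

*Part 3.* Let $u^*$ be a single link $1\to0$ with success probability $1/(2g_1)$. Packets arrive at position $1$ at rate $(1-\epsilon)/(2g_1)$. Define the following activities:

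- $F_j$ is a link $j\to j-1$ with success probability $(1-\delta)/(2g_j)$.
- $T_j$, for $j<m$, moves a packet from $j$ to $j-1$ with probability $1/(8g_j)$, and to $j+1$ with probability $1/(8g_{j+1})$.
- $T_1'$ has origin $1$, and its move probabilities are the sums of those of $F_1$ and $T_1$.

The modes are $u^*$, the singletons $\{F_j\}$ for $j\ge2$, and $\{F_1,T_1',T_2,\dots,T_{m-1}\}$.

With $z_j=d_j/g_j$, the weights of $u^*$, $F_j$ and $T_j$ are $z_1/2$, $(1-\delta)z_j/2$ and $(z_j-z_{j+1})/8$. For $\nu=w$ all $z_j$ equal one, so this is a rigid member of $\mathcal N_3$ with $\omega=1/2$.

If $\nu\in\mathcal G$, comparing $u^*$ with the other modes gives
$$(1-\delta)\max_jz_j\le z_1,\qquad\sum_{j<m}(z_j-z_{j+1})^+\le4\delta z_1.$$
Since $d^+\ne0$, we have $z_1>0$. It follows that $z_1/2\le z_j\le(1+2\delta)z_1$ for all $j$, and that $\sum_{j<m}|z_{j+1}-z_j|\le10\delta z_1$.

In particular all $d_j$ are positive, which is true for at most one permutation. For that permutation,
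$$\sum_{j<m}\Big|\ln\frac{g_{j+1}}{g_j}-\ln\frac{d_{j+1}}{d_j}\Big|\le20\delta.$$
Given $g_1$, the vector $(\ln(g_{j+1}/g_j))_{j<m}$ has density at most $2^{m-1}$. It must fall in a fixed $l_1$ ball of volume $(40\delta)^{m-1}/(m-1)!$. Therefore
$$\epsilon\Pr\{\nu\in\mathcal G\}\le\frac{\epsilon\,(80\delta)^{m-1}}{m!\,(m-1)!}\le\Big(\frac{C\epsilon}{m^2}\Big)^m. \tag{A.5}$$

For small enough $\epsilon_0$, each of (A.2), (A.4) and (A.5) supplies a value $\Gamma\ge100$. Lemma A.1 then proves the three lower bounds.

Finally, run $u^*$ at the nonempty queues. A queue with Bernoulli service of rate $p$ and Bernoulli arrivals of rate $a=(1-\epsilon)p$ has stationary mean $a(1-a)/(p-a)\le1/\epsilon$. Part 1 has $m$ such queues and part 3 has one. The tandem in part 2 also has $m$, because the stationary output of such a queue is again a Bernoulli process of rate $a$ [3]. □

**Appendix B. Proof of Theorem 4.2.**

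Write $\sigma=\sigma(\mu(x))$, and let $\Delta$ be the increment of $Q$ in one slot. No empty queue is served, and (N1) gives $\|\Delta\|_\infty\le3$.

*Part 1.* Let $F=4k/\epsilon$. For $z\ge0$,
$$\tfrac k2(z+1)^{k-1}\le\tfrac\epsilon4(z^k+F^k).$$
For $z\ge F$ this follows from $(1+1/z)^{k-1}\le2$, and for $z<F$ from monotonicity. Also, $\Delta_i^2$ is at most the number of arrivals and departures at queue $i$. Taylor's formula for $V=\sum_ix_i^{k+1}/(k+1)$ thus gives
$$\mathcal DV\le(1+\tfrac\epsilon4)\langle\mu,\alpha\rangle-(1-\tfrac\epsilon4)\sigma+\tfrac\epsilon2mF^k\le\tfrac\epsilon2\big(mF^k-\|x\|_\infty^k/R\big).$$
By Lemma 3.1 and Jensen's inequality, $\bar Q\le m(mR)^{1/k}F\le4emk/\epsilon$.

*Part 3.* For $V=\frac12\|x\|_2^2$, (3.1) gives $\mathcal DV\le\frac92m-\epsilon|x|/(m^2R)$. Apply Lemma 3.1.

*Part 2.* We proceed in four steps.

*Step 1: the potential.* The function $\Phi$ is superlinear and has a positive definite Hessian in the open orthant. Its derivative $\partial_i\Phi$, which is the right side of the first equation in (5.1), tends to $-\infty$ as $v_i\to0$. For each $y\in\mathbb R^m$, the maximum
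$$\Phi^*(y)=\max_{v\ge0}\{\langle v,y\rangle-\Phi(v)\}$$
is therefore attained at a unique point $v[y]>0$. This point solves $\nabla\Phi(v)=y$ and is smooth in $y$. Substitution gives $\Phi^*(y)=|v[y]|$, and $\ln v_i\le y_i\le\ln v_i+m$. Put
$$H(x,s)=s\big(K+\Phi^*(x/s)\big)-\langle\mathbf 1,x\rangle,\qquad h(x)=\inf_{s>0}H(x,s).$$

For nonzero $x\ge0$, we have $\partial_sH=K-\Phi(v[x/s])$ and $\partial_s^2H>0$. The first derivative tends to $-\infty$ as $s\to0$ and to $K+\Phi^*(0)>0$ as $s\to\infty$. So (5.1) has a unique solution, continuous in $x$, and its scale $s$ attains $h(x)$. From now on $v$ and $s$ denote this solution, and $y=x/s$.

Jensen's inequality gives $K\ge|v|(\ln(|v|/m)-1)$. If $|v|>2K/\ell$, the second factor would exceed $\ell/2$, because $\ell\ge20m\ge40$. This is impossible, so $|v|\le2K/\ell$. It follows that $y_i\le2\ell$ and $K=\Phi(v)\le2\ell|v|$. As $h=s(K+|v|-|y|)$, we obtain
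$$\frac K{2\ell}\le|v|\le\frac{2K}\ell,\qquad\frac{Ks}2\le h\le2Ks,\qquad|x|\le2m\ell s. \tag{B.1}$$

*Step 2: the weights.* Each queue $j$ with price in $(2^{-r-1}v_i,\,2^{-r}v_i]$ has $n_j$ at least the number of queues in that interval. Their thresholds thus add up to at most $\gamma2^{-r}v_i$. Summing over $r\ge0$ gives
$$v_i-1-2\gamma v_i\le\mu_i\le(v_i-1)^+,\qquad v_i\le\tfrac43(\mu_i+1). \tag{B.2}$$
If $x_i=0$, then $v_i\le1$ and $\mu_i=0$. Moreover $\|\mu\|_\infty\ge3K/(8m\ell)-1\ge m^2R$. So the field is non-idling, and (3.1) gives $m\le\sigma\le|v|$.

A scheduled link $a:i\to j$ has $\mu_i>\mu_j$. Hence some gap in (5.3) between these two nodes exceeds its threshold. Let $k=k(a)$ be the queue at the upper end of that gap. Then
$$v_j<v_k\le v_i,\qquad v_i-v_j\ge\mu_i-\mu_j+\tau_k. \tag{B.3}$$

*Step 3: one slot.* Suppose $s\ge8\kappa$, so that $\gamma=\kappa/s$. Let $S$ be the set of scheduled links that succeed. Put $v'=v[y+\Delta/s]$ and write $v_i'=v_i(1+\theta_i)$.

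At an index maximizing $v_i'/v_i$, no term of the sum in (5.1) decreases when $v$ is replaced by $v'$. Hence $\ln(v_i'/v_i)\le3/s$ for all $i$. The minimum is treated in the same way, so $|\theta_i|\le1/2$.

Let $D=\Phi(v')-\Phi(v)-\langle y,v'-v\rangle$. From $h(x+\Delta)\le H(x+\Delta,s)$ we get
$$h(x+\Delta)-h(x)\le\langle v-\mathbf 1,\Delta\rangle+\sum_iv_i\theta_i\Delta_i-sD. \tag{B.4}$$

We bound $D$ term by term. The $i$th entropy term contributes $v_i((1+\theta_i)\ln(1+\theta_i)-\theta_i)\ge v_i\theta_i^2/3$. For a pair of queues, let $\phi$ be the angle between $p=(v_i,v_j)$ and $p'=(v_i',v_j')$. The pair contributes
$$\|p'\|_2(1-\cos\phi)\ge\frac{\det(p,p')^2}{2\|p\|_2^2\|p'\|_2}\ge\frac{v_i^2v_j^2(\theta_i-\theta_j)^2}{3(v_i+v_j)^3}.$$
If $v_i$ and $v_j$ are within a factor four, then $v_iv_j\ge\frac4{25}(v_i+v_j)^2$. Therefore $D\ge\mathcal E/120$, where
$$\mathcal E=\sum_{i=1}^m\mathcal E_i,\qquad\mathcal E_i=v_i\theta_i^2+v_i\sum_{j\ge1:\ v_i/4\le v_j\le4v_i}(\theta_i-\theta_j)^2.$$

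Set $\theta_0=\mathcal E_0=0$. For a link $a:i\to j$ in $S$ with $k=k(a)$, put $Z_a=v_i-v_j+v_k/n_k+1$. We claim that
$$|v_i\theta_i-v_j\theta_j|\le3\sqrt{Z_a(\mathcal E_i+\mathcal E_j)}. \tag{B.5}$$
There are three cases.

- If $j=0$, use $v_i\le Z_a$.
- If $j\ne0$ and $v_j\le v_i/2$, use Cauchy–Schwarz and $v_i+v_j\le3Z_a$.
- Otherwise, write $v_i\theta_i-v_j\theta_j=(v_i-v_j)\theta_i+v_j(\theta_i-\theta_j)$. The first term is at most $\sqrt{Z_a\mathcal E_i}$ in absolute value. Each of the $n_k$ queues $r$ with $v_k/2\le v_r\le2v_k$ occurs in the sums defining both $\mathcal E_i$ and $\mathcal E_j$. Summing $(\theta_i-\theta_j)^2\le2(\theta_i-\theta_r)^2+2(\theta_j-\theta_r)^2$ over these queues gives $n_kv_j(\theta_i-\theta_j)^2\le2(\mathcal E_i+\mathcal E_j)$. The second term is thus at most $\sqrt{2Z_a(\mathcal E_i+\mathcal E_j)}$ in absolute value.

This proves (B.5). For an arrival we have $|v_i\theta_i|\le\sqrt{v_i\mathcal E_i}$. Each queue is involved in at most three links and one arrival. With $Z=\langle v,A\rangle+\sum_{a\in S}Z_a$, Cauchy–Schwarz yields
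$$\sum_iv_i\theta_i\Delta_i-sD\le6\sqrt{Z\mathcal E}-\frac{s\mathcal E}{120}\le\frac{1080Z}s=\frac\gamma2Z.$$

Insert this into (B.4). By (B.2), an arrival at $i$ contributes
$$v_i-1+\tfrac\gamma2v_i\le\mu_i+4\gamma(\mu_i+1).$$
By (B.3), a successful link contributes
$$-(1-\tfrac\gamma2)(v_i-v_j)+\tfrac12\tau_k+\tfrac\gamma2\le-(1-\gamma)(\mu_i-\mu_j)+\tfrac\gamma2.$$
Hence
$$h(x+\Delta)-h(x)\le Y:=(1+4\gamma)\langle\mu,A\rangle-(1-\gamma)\sum_{(i\to j)\in S}(\mu_i-\mu_j)+5\gamma m.$$
The sum over $S$ has mean $\sigma$. Using $m\le\sigma\le|v|$, (3.1) and (B.1), we find
$$\mathbb EY\le(10\gamma-\epsilon)\sigma,\qquad\mathbb E|Y|\le4\sigma,\qquad|Y|\le3|v|\le6K/\ell\le h/\ell. \tag{B.6}$$

*Step 4: the drift.* Put $\eta=h/K\in[s/2,2s]$ and $b=20\kappa+24$. For $|z|\le1/\ell$ we have $(1+z)^\ell\le1+\ell z+\ell^2z^2$. So, for $s\ge8\kappa$, (B.6) implies
$$\mathcal D(\eta^\ell)\le\frac{\ell\sigma}K\,\eta^{\ell-1}\Big(\frac b\eta-\epsilon\Big),\qquad e^{-\ell}\le\frac{\ell\sigma}K\le2.$$

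If $s<8\kappa$ or $x=0$, we use that $H$ is convex and positively homogeneous, hence subadditive. This gives $h(x+\Delta)\le h(x)+H(\Delta,3)\le h(x)+4K$, and therefore $\mathcal D(\eta^\ell)\le b^\ell$.

Let $\eta_*=2b/\epsilon$. Where $\eta\ge\eta_*$, the drift is at most $-\frac\epsilon2e^{-\ell}\eta^{\ell-1}$. Elsewhere it is at most $b^2\eta_*^{\ell-2}=\frac{b\epsilon}2\eta_*^{\ell-1}$. In every state, then,
$$\mathcal D(\eta^\ell)\le b\epsilon\,\eta_*^{\ell-1}-\tfrac\epsilon2e^{-\ell}\eta^{\ell-1}.$$
By Lemma 3.1 and Jensen's inequality, the upper time average of $\mathbb E\eta$ is at most $(2be^\ell)^{1/(\ell-1)}\eta_*\le C/\epsilon$. Since $|x|\le4m\ell\eta$ by (B.1), we conclude that $\bar Q\le Cm\ell/\epsilon$. □

**Appendix C. Proofs of Propositions 5.1 and 5.2.**

*Proposition 5.1.* Let $n=\lfloor m/2\rfloor$. Queues $1,\dots,n$ form a line, and the others are side queues. For each $j\le n$ there are two modes. The first is a single perfect link $j\to j-1$. The second contains a link $j\to j-1$ with success probability $1-4\epsilon$, and a perfect exit link for every side queue.

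The arrival rate is $(1-\epsilon)^2/n$ at queue $n$ and $(1-\epsilon)/4$ at each side queue. Choosing $j$ uniformly, and its second mode with probability $1/4$, verifies (N3).

Take $\pi$ from Lemma 3.1. Let $M=\max_{1\le j\le n}(x_j-x_{j-1})\ge0$, where $x_0=0$, and let $X$ be the total side backlog. Let $E$ be the set of states in which a link of a first mode is selected. The drift of $\sum_{j\le n}jx_j$ is at least $-2\epsilon$ on $E$ and at least $2\epsilon$ elsewhere. Thus $\pi(E)\ge1/2$.

On $E$, comparing the weights of the two modes gives $4\epsilon M\ge X$. The side backlog includes the arrivals of the last slot, so Chebyshev's inequality and $n\ge100$ give $\pi\{X\ge n/8\}\ge3/4$. Hence $\mathbb E_\pi M\ge n/(128\epsilon)$.

The line contributes at least $(1-4\epsilon)M$ to the weight of the selected schedule. The drift identity for $\frac12\sum_{j\le n}x_j^2$ therefore yields
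$$0\le\mathbb E_\pi Q_n/n-(1-4\epsilon)\mathbb E_\pi M+2.$$
So $\mathbb E_\pi Q_n\ge\frac34n\,\mathbb E_\pi M$. Since $x_j\ge x_n-(n-j)M$, each queue $j$ with $n/2\le j\le n$ has mean at least $\frac n4\mathbb E_\pi M$. It follows that $\bar Q\ge n^3/(1024\epsilon)$. □

*Proposition 5.2.* Only one link may be active per slot. There are perfect links $1\to2$ and $2\to1$, a link $1\to0$ with success probability $4/R$, and a link $3\to0$ with success probability $1/R$. Take $\alpha_1=\alpha_3=1/(4R)$ and $\alpha_2=0$. This network is in $\mathcal N_2$ with $\epsilon=1/2$, so Theorem 4.2 gives the upper bound.

For the lower bound, assume $\bar Q<\infty$ and take $\pi$ from Lemma 3.1. Call $n$ *steep* if $f(n)<(1-4/R)f(n+1)$. Zero is steep. If $n$ is steep and $x_1+x_2=2n+1$, one of the two internal links strictly outweighs $1\to0$. The sum $x_1+x_2$ can therefore never fall from $2n+1$ to $2n$, while it can rise from every state. All states with $x_1+x_2\le2n$ are thus transient. Hence there is a largest steep integer $n_*$, and $\max(\mu_1,\mu_2)\ge f(n_*+1)$ holds $\pi$-almost surely.

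If $3\to0$ is selected, then $\mu_3\ge4\mu_1$ and $\mu_3\ge R(\mu_2-\mu_1)$. On the support of $\pi$ this implies $f(x_3)\ge2f(n_*+1)$. No integer above $n_*$ is steep, so
$$(1-4/R)^{x_3-n_*-1}\le1/2.$$
Bernoulli's inequality gives $x_3\ge R/8+1$. Queue $3$ can always grow and is served only at such lengths, so $Q_3\ge R/8$ holds $\pi$-almost surely. □

**References**

[1] B. Awerbuch and T. Leighton, Improved approximation algorithms for the multi-commodity flow problem and local competitive routing in dynamic networks, *Proc. STOC*, 1994.

[2] L. Bui, R. Srikant and A. Stolyar, Novel architectures and algorithms for delay reduction in back-pressure scheduling and routing, arXiv:0901.1312.

[3] J. Hsu and P. Burke, Behavior of tandem buffers with geometric input and Markovian output, *IEEE Trans. Commun.* 24 (1976).

[4] M. Kasparick and G. Wunder, Stable wireless network control under service constraints, arXiv:1701.04201.

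[5] E. Kranakis and D. Krizanc, Lower bounds for compact routing, Technical Report TR-95-18, Carleton University, 1995.

[6] H. Liang, C. Tang and Y. Xu, Finite-time queue peak laws in stochastic networks: logarithmic scaling after geometric thresholds, arXiv:2606.18218.

[7] Y. Liu, V. Y. F. Tan and Y. Xu, Finite-time minimax bounds and an optimal Lyapunov policy in queueing control, arXiv:2506.18278.

[8] S. Meyn, Stability and asymptotic optimality of generalized MaxWeight policies, *SIAM J. Control Optim.* 47 (2009).

[9] M. Naghshvar, H. Zhuang and T. Javidi, A general class of throughput optimal routing policies in multi-hop wireless networks, arXiv:0908.1273.

[10] D. Shah, J. N. Tsitsiklis and Y. Zhong, Qualitative properties of α-weighted scheduling policies, *Proc. ACM SIGMETRICS*, 2010.

[11] A. L. Stolyar, Large number of queues in tandem: scaling properties under back-pressure algorithm, arXiv:1002.3940.

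[12] L. Tassiulas and A. Ephremides, Stability properties of constrained queueing systems and scheduling policies for maximum throughput in multihop radio networks, *IEEE Trans. Automat. Control* 37 (1992).

[13] G. Wunder, C. Zhou and M. Kasparick, Stability and cost optimization in controlled random walks using scheduling fields, arXiv:1301.1917.
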